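\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}}

\title{SeedMark: Certified Distortion-Free Watermarking\\ under One Key, with the Exact Decoding Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CertMark is a multi-bit watermark that preserves the law of a language model and bounds the probability of decoding a wrong message. Its main guarantees concern a single generation. Keeping $N$ generations under one key jointly distortion-free multiplies its decoding cost by about $N^2$. We determine what this cost has to be when a constant fraction of the tokens is replaced at random. Our scheme, SeedMark, uses only the random-function key that CertMark assumes. It is distortion-free up to a chosen error over $N$ adaptive generations, and its certificate holds against forgers who query both the encoder and the decoder. On texts of length $N^{a+o(1)}$ it decodes at cost $N^{c(a)+o(1)}$, where $c(a)<1$ is given by a single-letter formula. For $a=0$, logarithmic length suffices. Two converses match this exponent. One covers every $a$ and every encoder, for decoders that read the key non-adaptively. The other covers fully adaptive decoders at $a=0$, for encoders that make few key calls and keep no key-dependent state. For fair bits flipped with probability $p$, the optimal curve is $\sqrt c+(1-2p)\sqrt a=2\sqrt{p(1-p)}$.
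\end{abstract}

\section{Introduction}

A provider that marks its outputs with user identifiers needs the marked text to look like ordinary model output, and needs the decoder never to name the wrong user except with a known small probability. Batorski, Spurek and Swoboda \cite{certmark} prove both for CertMark, treating the key as a random function. Their main theorems describe one generation, whereas a deployed key serves many. They therefore also analyse a variant with a random nonce, which the decoder finds by exhaustive search. To keep $N$ generations within total variation $\varepsilon$ of independent samples, that search covers about $N^2/\varepsilon$ nonces. A counter would reduce this to $N$. Deriving the nonce from the text removes the search, but then a single edit changes the nonce.

SeedMark derives seeds from the text in such a way that an edited copy still reveals most of a seed. The encoder and the decoder each compute a list of seeds, and the two lists intersect. A seed may recur in a bounded number of generations, because the message is hidden at secret positions where a few repetitions are invisible. This avoids the birthday bound.

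We prove an upper and a lower bound with the same exponent, for every vocabulary, entropy level and edit rate in the model of Section~\ref{sec:method}. The paper makes three contributions.
\begin{itemize}
\item[i)] A stateless watermark that keeps CertMark's single-generation guarantees of exactness and certification, extends them to $N$ adaptive generations and adaptive forgers, and replaces the factor $N^2$ by $N^{c(0)+o(1)}$ with $c(0)<1$ (Theorem~\ref{thm:main}). It can serve as a prefix to CertMark itself (Corollary~\ref{cor:long}).
\item[ii)] Converses showing that $c(a)$ is the exact trade-off between text length and decoding cost for the classes of schemes in Theorem~\ref{thm:converse}.
\item[iii)] An explicit upper bound on $c(a)$, which is attained for fair bits (Proposition~\ref{prop:c}).
\end{itemize}

\section{Related Work}

\paragraph{Zero-bit watermarking.}
The detector of Kuditipudi et al.\ \cite{kthl} tolerates edits, but scans a key whose length grows with the number of generations. Christ, Gunn and Zamir \cite{cgz} seed a pseudorandom function with earlier high-entropy text, which must survive intact. We build on that idea. Pseudorandom codes give robustness together with fast detection under structured hardness assumptions \cite{cg,permuted}. Pseudorandom functions alone suffice for sub-constant noise \cite{gg}. At constant noise, Garg, Gunn and Wang \cite{ggw} and D\"ottling, M\"uller and Rajasree \cite{dmr} use hypercontractivity to show that a random function cannot give superpolynomial security. These results leave the polynomial undetermined. Our adaptive converse refines their method of learning frequent queries and resampling the others, which goes back to \cite{ir}.

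\paragraph{Multi-bit watermarking.}
Zamir \cite{zamir} adds payloads to the scheme of \cite{cgz}. ArcMark \cite{arcmark} studies the capacity of one generation when the next-token laws are i.i.d., the type of model used in our converses. CertMark \cite{certmark} is our starting point. We take the one-bit sampler from \cite{cg}. That a permuted code of large dual distance hides a few codewords statistically was shown in \cite{permuted}; we prove the version we need. Authentication tags are a standard defence against adaptive forgers, and adaptive security for pseudorandom codes is studied in \cite{ideal}.

\paragraph{Similarity search and key agreement.}
Intersecting lists of unequal size are familiar from near-neighbour search \cite{dubiner,alrw}, and our binary curve is the time--space curve of Andoni et al.\ \cite{alrw}. The constant $1-c(0)$ has the form of the data-processing constant that Liu, Cuff and Verd\'u \cite{lcv} obtain for key agreement from degraded sources. What is new here is that these quantities govern watermarking under a reused key.

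\section{Method}
\label{sec:method}

\paragraph{Preliminaries}
Let $V$ be the vocabulary and $p_t$ the next-token law at step $t$. The key is a uniformly random function $F$ from strings to $64$-bit words, and a \emph{call} is one evaluation of $F$. A scheme may also use public coins, drawn once and independently of the model, and the encoder has private randomness. The decoder sees neither the model nor the prompt. For $N$ generations, messages of $L$ bits, distortion $\varepsilon\in(0,1)$ and certificate level $\delta\in(0,1)$, put
\[
K=L+\ln\frac{N}{\varepsilon\delta}.
\]

Fix $\lambda\in[1/|V|,1)$, $\varphi\in(0,1]$ and $\rho\in(0,1)$, and let $r=1-\rho$. A step is \emph{open} if $\max_v p_t(v)\le\lambda$. Recovery will require about a fraction $\varphi$ of open steps, and the other steps may be deterministic. The \emph{edited} text replaces each token, independently with probability $\rho$, by a uniform token. Constants may depend on $|V|,\lambda,\varphi,\rho$ and on the parameters $a,\gamma$ below.

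\paragraph{The exponent.}
Let $p^*=(\lambda,\dots,\lambda,1-\lambda\lfloor1/\lambda\rfloor,0,\dots)$, viewed as a law on $V$. Define a law $P$ of $(S,Y,Z)$ as follows. The \emph{state} $S$ is a uniformly random rearrangement of $p^*$ with probability $\varphi$, and a uniformly random point mass otherwise. Then $Y\sim S$, and $Z$ is the edited $Y$. Both $Y$ and $Z$ are uniform on $V$. The \emph{reference model} draws $S_1,\dots,S_n$ i.i.d.\ once, and uses $p_t=S_t$ in every generation.

Let $Q$ be a law of $(U,S,Y,Z)$, with $U$ a finitely valued label and $Q_{SYZ}\ll P$. Write $D(Y|S,U)=\Ex_Q\ln\frac{Q(Y|S,U)}{P(Y|S)}$, and likewise for other variables; the label never enters the denominator. Set
\[
A=D(S|U),\qquad B=D(Y|S,U),\qquad E=D(Z|S,Y,U),\qquad G=D(S,Y|Z,U).
\]
The chain rule gives $A+B+E=D(Z|U)+G$. For $a\ge0$ define
\begin{equation}
c(a)=\inf\bigl\{G/B:\ B>0,\ E\le aB\bigr\}.
\label{eq:c}
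\end{equation}
In the construction, $B$ measures how rare a seed is, while $E$ and $G$ measure the lengths of the encoder's and the decoder's lists.

\subsection{Encoding and Model-Agnostic Decoding}

Fix $a\ge0$ and $\gamma\in(0,1)$. The text consists of a \emph{seed window} followed by \emph{slots}. For a constant $\varphi_0\le\varphi$, a window or slot is \emph{regular} if at least a fraction $\varphi_0$ of its steps is open. A generation is regular if its seed window and all its slots are.

\begin{lemma}[Seeds]
\label{lem:seeds}
There are constants $\zeta>0$ and $\varphi_0\in(0,\varphi]$, with $\varphi_0<\varphi$ unless $\varphi=1$, such that the following holds for large $K$. There is a set of $e^{O(K)}$ seeds, a sampler that emits $h=\Theta(K)$ tokens together with a list $\Sigma_E$ of seeds, and a map from $h$ tokens to a list $\Sigma_D$ of seeds. Neither calls $F$. For every model and prompt:
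\begin{itemize}
\item[(a)] $|\Sigma_D|\le N^{c(a)}e^{\gamma K/4}$ and $|\Sigma_E|\le N^ae^{\gamma K/4}$, with $|\Sigma_E|\le1$ if $a=0$. The lists can be enumerated within these bounds times $\mathrm{poly}(K)$.
\item[(b)] For every value of the public coins, the tokens have the model's law, and each seed lies in $\Sigma_E$ with probability at most $e^{-\zeta K}/N$.
\item[(c)] If $\Sigma_D$ is computed from the edited tokens, then with probability $1-e^{-\Omega(K)}$ the window is irregular or the two lists intersect.
\end{itemize}
\end{lemma}
\noindent\textit{Proof.} See Appendix~\ref{app:seeds}.

\paragraph{Keyed objects.}
With a large integer constant $\Gamma$, set
\[
\eta=\frac{\varphi_0r(1-\lambda)}{12},\quad b=\Bigl\lceil\frac{\gamma K}4\Bigr\rceil,\quad u=\Bigl\lfloor\frac{\eta^2b}2\Bigr\rfloor,\quad J=\Bigl\lceil\frac{L+\lceil5K\rceil}u\Bigr\rceil,\quad \ell=(J+\Gamma)b .
\]
There are $\Lambda$ slots of $\ell$ tokens each. If $a=0$ then $\Lambda=1$; otherwise $\Lambda$ is the least power of two that is at least $N^ae^{\gamma K/2}$. Disjoint inputs of $F$ supply a tag $\mathrm{tag}(m)$ of $\lceil5K\rceil$ bits for each message $m$, and the following uniformly random objects for each seed $\sigma$:
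\begin{itemize}
\item a slot, $\mathrm{slot}(\sigma)\in[\Lambda]$;
\item disjoint $b$-tuples $I_{\sigma,1},\dots,I_{\sigma,J}$ of distinct positions in $[\ell]$;
\item pads $\mathrm{pad}(\sigma,j,x)\in\{0,1\}^b$ for $j\in[J]$ and $x\in\{0,1\}^u$.
\end{itemize}
Fix a binary $u\times b$ matrix in which any $d$ columns are linearly independent. Columns can be chosen greedily as long as $\sum_{i<d}\binom bi<2^u$, so we may take $d=\Omega(K)$, independently of $\Gamma$. Let $\mathcal C$ be its row space. Any $d$ coordinates of a uniform word of $\mathcal C$ are jointly uniform.

\paragraph{Encoder}
The encoder samples the seed window and obtains $\Sigma_E$. It pads $(m,\mathrm{tag}(m))$ with zeros and cuts it into pieces $x_1,\dots,x_J\in\{0,1\}^u$. Each slot receives a \emph{row} $\xi\in\{0,1\}^\ell$ of private uniform bits. If some seed of $\Sigma_E$ points to the slot, the first such seed $\sigma$ is \emph{planted}: for each $j$, the bits at $I_{\sigma,j}$ are overwritten by $\mathrm{pad}(\sigma,j,x_j)$ plus a fresh uniform word of $\mathcal C$.

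Rows are turned into tokens as in \cite{cg}. The public coins contain an independent uniform colouring $\chi_t\colon V\to\{0,1\}$ for each position. Let $\bar p$ be the mass of colour $1$ under $p_t$. The encoder chooses colour $1$ with probability
\begin{equation}
\bar p+(2\xi_t-1)\min\{\bar p,1-\bar p\},
\label{eq:bit}
\end{equation}
and samples from $p_t$ conditioned on the chosen colour. If $\xi_t$ is a fresh uniform bit, the token has law $p_t$ for every colouring.

\paragraph{Model-Agnostic Decoder}
The decoder computes $\Sigma_D$. For $\sigma\in\Sigma_D$ and $j\in[J]$, it reads the colours of the tokens at $I_{\sigma,j}$ in $\mathrm{slot}(\sigma)$. A value $x$ \emph{passes} if these colours agree with some word of $\mathrm{pad}(\sigma,j,x)+\mathcal C$ in at least $(\frac12+\eta)b$ places. If every $j$ has a passing value, the first passing values form the \emph{candidate} of $\sigma$. The decoder returns the message of the first candidate whose tag is correct, and abstains if there is none.

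\subsection{Certification and Theoretical Analysis}

Call a decoder \emph{non-adaptive} if the inputs at which it calls $F$ are determined by the text and the public coins. CertMark's text-only decoders with equal chunk widths are of this kind.

\begin{theorem}[Certified decoding under one key]
\label{thm:main}
Fix $a\ge0$ and $\gamma\in(0,1)$. For a suitable $\Gamma$ and all sufficiently large $K$, the following hold for every model.
\begin{itemize}
\item[(i)] \textbf{Distortion-free.} A single generation has exactly the model's law. Suppose an observer sees the public coins and adaptively chooses $N$ prompts and messages. Its view is within total variation $\varepsilon$ of its view under unwatermarked sampling.
\item[(ii)] \textbf{Certified.} Suppose a forger adaptively requests any number of generations and submits $N'$ arbitrary texts to the decoder. The probability that the decoder ever returns a message not previously requested is at most $N'\delta$.
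\item[(iii)] \textbf{Recoverable.} For every prompt and message $m$, the probability that the generation is regular and its edited text does not decode to $m$ is $e^{-\Omega(K)}$. Under the reference model, a generation is regular with probability $1-e^{-\Omega(K)}$.
\item[(iv)] \textbf{Cost.} The text has length $n\le N^ae^{\gamma K}$, and $n=O(K)$ if $a=0$. The encoder is stateless, evaluates the model once per token, and makes $O(n\ln n)$ calls. With random access to the text and coins, the decoder's time and number of calls are at most
\[
N^{c(a)}e^{\gamma K}.
\]
It becomes non-adaptive if it reads all $2^L$ tags in advance.
\end{itemize}
\end{theorem}
\noindent\textit{Proof.} See Appendix~\ref{app:main}.

The observer and the forger may be computationally unbounded, and (i) and (ii) assume nothing about entropy. For one generation and one decoding, they give the distortion-freeness and the error bound proved in \cite{certmark}. Long messages are better carried by CertMark, with SeedMark delivering the nonce.

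\begin{corollary}[CertMark without nonce search]
\label{cor:long}
Use SeedMark with $a=0$ to embed a uniform nonce of $\lceil\log_2(N^2/\varepsilon)\rceil$ bits in a prefix of $O(\ln\frac N{\varepsilon\delta})$ tokens. Continue with the nonce encoder of \cite{certmark}, under its idealisation and on separate inputs of the key. Then $N$ adaptive generations are within total variation $2\varepsilon$ of unwatermarked ones. Once the nonce is decoded, a $k$-bit chunk has only $2^k$ candidates, and CertMark's single-generation rule at level $\delta$ returns a wrong chunk with probability at most $2\delta$.
\end{corollary}
\noindent\textit{Proof.} See Appendix~\ref{app:long}.

\subsection{Optimality}

Consider any scheme that produces $N\ge2$ texts of length $n$ from the reference model, all carrying one message $m$. The encoder may know all the states. The decoder knows none of them and makes at most $q_D$ calls. Suppose that:
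\begin{itemize}
\item jointly with the coins and the states, the texts are within total variation $\varepsilon$ of $N$ independent samples of the model;
\item the edited copy of a uniformly chosen text decodes to $m$ with probability at least $1-\beta$;
\item a uniform text, independent of the key and the coins, decodes to $m$ with probability at most $\delta$.
\end{itemize}
The encoder has \emph{key-independent state} if generation $i$ is computed from $i$, the states, the coins, a shared random variable $\omega$, and the answers to its own calls, where $F$ is independent of the states, the coins and $\omega$ jointly. This includes stateless encoders and encoders with a counter.

\begin{theorem}[Matching lower bounds]
\label{thm:converse}
Let $a>0$ and $\Delta=1-\varepsilon-\beta-\delta>0$. There is a constant $C$, depending only on $a,\Delta,|V|,\lambda,\varphi,\rho$, with the following properties.
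\begin{itemize}
\item[(i)] If the decoder is non-adaptive and $n\le N^a$, then $q_D\ge N^{c(a)}/C$, whatever the encoder.
\item[(ii)] If the encoder has key-independent state and makes at most $N^a$ calls per generation, then $q_D\ge N^{c(a)-a}/(C\ln N)$, whatever the decoder and the length.
\end{itemize}
\end{theorem}
\noindent\textit{Proof.} See Appendix~\ref{app:converse}.

SeedMark satisfies the three hypotheses with $\beta=e^{-\Omega(K)}$, and $c$ is continuous by Proposition~\ref{prop:c} below. Fix $L$, $\varepsilon$ and $\delta$ with $\varepsilon+\delta<1$. Then $c(a)$ is exactly the best exponent of a non-adaptive decoder on texts of length $N^{a+o(1)}$, for every $a\ge0$. Likewise, $c(0)$ is exactly the best exponent of an arbitrary decoder when the encoder has key-independent state and makes $N^{o(1)}$ calls.

\begin{remark}[Scope]
The lower bounds concern schemes whose security rests on the random function alone, as CertMark's does. They do not apply to pseudorandom codes based on structured assumptions. The upper bound is asymptotic, and its constants are large.
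\end{remark}

\section{Evaluating the Exponent}

Define
\[
\kappa=\frac{|V|\,\Ex_P\|S\|_2^2-1}{|V|-1}\le1-\varphi(1-\lambda),\qquad c_*=\frac{1-r^2}{1-\kappa r^2}<1 .
\]

\begin{proposition}[The trade-off curve]
\label{prop:c}
The function $c$ is convex, nonincreasing and continuous on $[0,\infty)$. Moreover $c(0)\ge\rho$, and
\begin{equation}
\sqrt{c(a)}\le\max\bigl\{0,\ \sqrt{c_*}-\sqrt{a(1-c_*)}\bigr\}.
\label{eq:curve}
\end{equation}
Equality holds for fair bits, that is for $|V|=2$, $\lambda=\frac12$ and $\varphi=1$, where $c_*=1-r^2$.
\end{proposition}
\noindent\textit{Proof.} See Appendix~\ref{app:c}.

For fair bits the flip probability is $p=\rho/2$, so $c(0)=4p(1-p)$. Table~\ref{tab:c} lists some values.

\begin{table}[h]
\centering
\caption{Exponent of $N$ in the decoding cost for texts of logarithmic length.}
\label{tab:c}
\begin{tabular}{lcccc}
\toprule
Edit rate $\rho$ & $0.02$ & $0.05$ & $0.1$ & $0.2$\\
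\midrule
CertMark with a nonce & $2$ & $2$ & $2$ & $2$\\
$c(0)$ for $\varphi=\lambda=\frac12$, any vocabulary & $\le0.15$ & $\le0.31$ & $\le0.49$ & $\le0.70$\\
$c(0)$ for fair bits & $0.0396$ & $0.0975$ & $0.19$ & $0.36$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

One random-function key supports $N$ certified, jointly distortion-free generations at a decoding cost sublinear in $N$, and \eqref{eq:c} gives the optimal exponent. We have not determined the exponent for adaptive decoders when $a>0$ or when the encoder is unrestricted. Recovery from insertions and deletions also remains open.

\appendix

\section{Proof of Lemma~\ref{lem:seeds}}
\label{app:seeds}

We use two standard facts. First, for $k$ i.i.d.\ samples and a fixed sequence of labels, an attainable joint type at conditional divergence $D$ from the sampling law has probability between $(k+1)^{-O(1)}e^{-kD}$ and $e^{-kD}$ \cite{ck}. Second, a sum of $k$ variables in $[0,1]$ exceeds its mean by $xk$, or falls short of it by $xk$, each with probability at most $e^{-2x^2k}$. This holds for independent variables, for sampling without replacement, and for adapted variables with the mean replaced by the sum of conditional means \cite{hoeffding}.

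\begin{proof}
\step{Step 1: parameters.}
The quantities $B,E,G$ are continuous in $Q$. If $a>0$, choose a rational $Q$ with
\[
B>0,\qquad E\le(a+\gamma/8)B,\qquad G\le(c(a)+\gamma/8)B .
\]
If $a=0$, choose such a $Q$ with $E=0$, requiring only $Q_{USY}$ to be rational. Put $D_Z=D(Z|U)$. Next choose a small $\zeta>0$, and then a large integer $k\ge1/\zeta$ that clears the denominators. Set
\[
M=\bigl\lceil e^{k(A+B+E+\zeta)}\bigr\rceil,\qquad g=\Bigl\lceil\frac{\ln N+\zeta K}{(1-\zeta)kB}\Bigr\rceil,\qquad h=gMk .
\]
Since $\ln N\le K$, both $g$ and $h$ are $\Theta(K)$. If $\varphi=1$, let $\varphi_0=1$. Otherwise choose $\varphi_0\in(0,\varphi)$ so that the binary divergence satisfies $Mk\,\mathrm{KL}(\varphi_0\|\varphi)\le\zeta^2/4$. Let $h_1=\lceil\varphi_0h\rceil$.

\step{Step 2: the sampler.}
A vertex of the polytope of laws with $\max_vp(v)\le\lambda$ has at most one coordinate strictly between $0$ and $\lambda$, so it is a rearrangement of $p^*$. At each of the first $h_1$ open steps, the sampler can therefore draw a rearrangement $S_t$ with mean $p_t$, and then draw $Y_t\sim S_t$. Call these steps \emph{split}. At every other step it draws $Y_t\sim p_t$ and lets $S_t$ be the point mass at $Y_t$. The tokens have the model's law and do not depend on the coins.

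The coins relabel the vocabulary by an independent uniform permutation at each step, and shuffle the $h$ positions uniformly. Cut the resulting array of triples $(S_t,Y_t,Z_t)$ into $g$ \emph{groups}, each of $M$ \emph{blocks} of length $k$. Attach to every block the same sequence of labels $U_t$, of type $Q_U$.

\step{Step 3: the lists.}
Let $\mathcal E_i\subseteq[M]$ consist of the blocks of group $i$ in which $(U,S,Y)$ has type $Q_{USY}$. If $a=0$, keep only the first of them. Let $\mathcal D_i\subseteq[M]$ consist of the blocks with
\[
\sum_t\ln\bigl(|V|\,Q(Z_t|U_t)\bigr)\ge k(D_Z-\zeta).
\]
Replace $\mathcal E_i$ by the empty set if it has more than $e^{k(E+3\zeta)}$ elements, and do the same for $\mathcal D_i$ if it has more than $e^{k(G+3\zeta)}$.

The seeds are the strings $\sigma\in\{0,\dots,M\}^g$. The list $\Sigma_E$ contains those with at most $\zeta g$ zeros and with $\sigma_i\in\mathcal E_i$ whenever $\sigma_i\ne0$. If $a=0$, we further require that $\sigma_i=0$ only when $\mathcal E_i$ is empty, so that $|\Sigma_E|\le1$. The list $\Sigma_D$ contains the seeds with $\sigma_i\in\mathcal D_i$ for all but at most $\zeta g$ indices. Direct enumeration gives
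\[
|\Sigma_E|\le2^ge^{kg(E+3\zeta)},\qquad |\Sigma_D|\le2^g(M+1)^{\zeta g}e^{kg(G+3\zeta)} .
\]
The logarithms are at most $kg(E+O(\zeta))$ and $kg(G+O(\zeta))$, with implied constants depending only on $Q$. Substituting $g$ proves (a) for small $\zeta$ and large $K$.

\step{Step 4: every seed is rare.}
Fix the coins and a seed $\sigma$ with at most $\zeta g$ zeros. Multiply the ratios $Q(Y_t|S_t,U_t)/S_t(Y_t)$ over all positions in the blocks named by the nonzero $\sigma_i$. Where the conditional law is undefined, take $Q(\cdot|s,U_t)=s$. At a split step the ratio has mean $1$ given the past and $S_t$. At any other step it equals $1$. Taking the factors in the order of generation shows that the product has mean $1$.

If $\sigma\in\Sigma_E$, each named block contributes $e^{kB}$, so the product is at least $e^{(1-\zeta)gkB}\ge Ne^{\zeta K}$. Markov's inequality proves (b).

\step{Step 5: the lists meet for an i.i.d.\ array.}
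Suppose first that the array has law $P^h$. Call group $i$ \emph{good} if $\mathcal E_i\cap\mathcal D_i\neq\varnothing$. We show that a group is good with probability tending to $1$ as $k\to\infty$.

Before the size caps are applied, $\Ex|\mathcal E_i|\le Me^{-k(A+B)}\le2e^{k(E+\zeta)}$. Since $\prod_t|V|\,Q(Z_t|U_t)$ has mean $1$, also $\Ex|\mathcal D_i|\le Me^{-k(D_Z-\zeta)}\le2e^{k(G+2\zeta)}$. So each cap is exceeded with probability tending to $0$.

If $a>0$, a block has joint type $Q$ with probability at least $(k+1)^{-O(1)}e^{-k(A+B+E)}$. By the choice of $M$, some block does with probability tending to $1$, and that block meets both defining conditions. If $a=0$, then $E=0$, and for the same reason some block has type $Q_{USY}$ with probability tending to $1$. Condition on all states and unedited tokens. For the first such block, the sum defining $\mathcal D_i$ has independent bounded terms and mean $kD_Z$. By Chebyshev's inequality it reaches the threshold with probability tending to $1$.

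Fix $k$ so that a group is bad with probability at most $\zeta/2$. More than $\zeta g$ groups are then bad with probability at most $e^{-\zeta^2g/2}$. Otherwise the lists meet. For $a>0$, take a common block in each good group and $0$ elsewhere. For $a=0$, zeros occur only in bad groups, so $\Sigma_E$ has one element, and it lies in $\Sigma_D$.

\step{Step 6: arbitrary models.}
Relabelling makes $(S_t,Y_t)$ uniform on its orbit under permutations of $V$, and $P$ is uniform on each orbit. All unsplit steps have the same orbit. The orbit of a split step is determined by the number $S_t(Y_t)$. Whatever the past, this number is distributed as $p^*(Y)$ for $Y\sim p^*$.

List these numbers in time order. If fewer than $h_1$ steps are split, complete the list with independent copies. The list then has $h_1$ i.i.d.\ entries. Add $h-h_1$ unsplit entries, choose uniform representatives of the orbits, shuffle, and edit. The result has law $P^h$ conditioned on exactly $h_1$ states being rearrangements of $p^*$. Editing commutes with relabelling, so this array can be coupled to equal the true one whenever the window is regular.

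For large $h$ we have $h_1/h\in[\varphi_0,\varphi]$, so the conditioning event has probability at least $(h+1)^{-O(1)}e^{-\zeta^2g/4}$. By Step 5, the probability that the window is regular and the lists are disjoint is at most $(h+1)^{O(1)}e^{-\zeta^2g/4}=e^{-\Omega(K)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Note that $J=O(1)$ and $e^{-K}\le\min\{\varepsilon,\delta\}$. The tuples of a seed are obtained by reducing an integer of $O(K\ln K)$ key bits modulo the number of possible choices. With a suitable constant, the tuples of all $e^{O(K)}$ seeds are jointly within total variation $e^{-2K}$ of uniform. Steps 2--4 and 6 treat them as uniform, at this cost.

\step{Step 1: one generation.}
Condition on the seed window, the list $\Sigma_E$, the slot map, the tuples and the tags. The pads used in one generation are distinct, hence independent and uniform. All rows are therefore independent and uniform. Lemma~\ref{lem:seeds}(b) and \eqref{eq:bit} give exactly the model's law.

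\step{Step 2: no seed is used often.}
Lemma~\ref{lem:seeds}(b) holds for each generation conditionally on everything before it. For an integer $T$, the probability that some seed is listed in more than $T$ of the $N$ generations is thus at most
\[
e^{O(K)}\,N^{T+1}\bigl(e^{-\zeta K}/N\bigr)^{T+1}.
\]
Choose a constant $T$, independent of $\Gamma$, that makes this at most $e^{-2K}$. At that cost, we may stop planting a seed after it has been planted $T$ times.

\step{Step 3: hiding one tuple.}
Consider a binary array with $T$ rows and $H\ge\Gamma b$ columns. Choose a uniform $b$-tuple $I$ of distinct columns. On $I$, let the rows be independent and uniform on prescribed cosets of $\mathcal C$. Let all other entries be uniform. Write $f_I$ for the density of the array given $I$, relative to the uniform law.

Let $I'$ be an independent copy of $I$. In the uniform expectation of $f_If_{I'}$, each factor may be replaced by its marginal density on the shared columns. If at most $d$ columns are shared, both marginals equal $1$. In any case they have mean $1$ and are at most $2^{Tb}$. At least $d$ columns are shared with probability at most $\binom bd(b/H)^d\le2^b\Gamma^{-d}$. The $\chi^2$-divergence of the array from uniform, which is $\Ex[f_If_{I'}]-1$, is therefore at most $2^{(T+1)b}\Gamma^{-d}$. Its total variation distance from uniform is at most the square root of this number.

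\step{Step 4: the hybrid argument.}
Go through the pairs $(\sigma,j)$ in order, and stop overwriting the positions $I_{\sigma,j}$. To bound the effect of one change, condition on the coins and on all keyed objects except $I_{\sigma,j}$. This tuple is then uniform among the $H=\ell-(J-1)b\ge\Gamma b$ positions not occupied by the other tuples of $\sigma$.

The experiment depends on $I_{\sigma,j}$ only through the restrictions of the rows of $\sigma$ to these $H$ positions. Add unused rows so that there are exactly $T$. The experiment chooses the $j$-th piece for each row, possibly after seeing the earlier rows. The probability of a given sequence of pieces and rows is a product of two factors. The first describes the choice of pieces; it is at most $1$ and is the same in both hybrids. The second is the probability of the array for these fixed pieces, which follows the law in Step 3 in one hybrid and is uniform in the other. Summing over the $2^{uT}$ sequences of pieces, the change costs at most
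\[
2^{uT}\,2^{(T+1)b/2}\,\Gamma^{-d/2}.
\]
There are $e^{O(K)}$ pairs and $d=\Omega(K)$, with constants independent of $\Gamma$. For large $\Gamma$ the total cost is at most $e^{-2K}$. In the last hybrid every row is fresh and uniform, so the texts are unwatermarked. The overall distance is at most $3e^{-2K}\le\varepsilon$, which proves (i).

\step{Step 5: the certificate.}
The candidates of a text are computed without reading any tag, and there are at most $|\Sigma_D|\le e^{5K/4}$ of them, because $c(a)<1$. Consider an ideal decoder that discards every candidate whose message has not yet been requested. In the ideal experiment the tags of unrequested messages are never read, so they are independent of the submitted text and its candidates. For each submission, the probability that a discarded candidate has a correct tag is at most $e^{5K/4}2^{-5K}\le e^{-2K}\le\delta$. The real and ideal experiments coincide until this happens. This proves (ii).

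\step{Step 6: recovery.}
By Lemma~\ref{lem:seeds}(c), we may condition on a seed window, with its states, coins and edits, for which the lists share a seed. Let $\sigma$ be the first shared seed. Another seed of $\Sigma_E$ points to the same slot with probability at most $e^{-\gamma K/4}$, and never if $a=0$. Condition on a slot map for which this does not occur, and on the text preceding $\mathrm{slot}(\sigma)$.

The pads of $\sigma$ are still uniform. Hence the row $\xi$ of this slot is uniform and independent of the tuples $I_{\sigma,j}$. Let $X_t$ indicate that the edited token at position $t$ has colour $\xi_t$. By \eqref{eq:bit}, the unedited token has that colour with probability $\frac12+\min\{\bar p,1-\bar p\}$. A replacement has it with probability $\frac12$. At an open step, averaging over the fresh colouring gives
\[
\Ex\min\{\bar p,1-\bar p\}\ge\Ex\,\bar p(1-\bar p)=\frac{1-\|p_t\|_2^2}4\ge\frac{1-\lambda}4 .
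\]
In a regular slot, the conditional means of the $X_t$ therefore sum to at least $(\frac12+3\eta)\ell$. The probability that the slot is regular and $\sum_tX_t<(\frac12+2\eta)\ell$ is at most $e^{-2\eta^2\ell}$.

The sequence $(X_t)$ is independent of the tuples, so each tuple samples it without replacement. When $\sum_tX_t\ge(\frac12+2\eta)\ell$, all true pieces pass except with probability $Je^{-2\eta^2b}$. The encoder never read the pad of a false piece. Hence some false piece passes for $\sigma$ with probability at most $J2^{2u}e^{-2\eta^2b}\le Je^{-\eta^2b}$.

Outside these events the candidate of $\sigma$ is $(m,\mathrm{tag}(m))$. By Step 5, no other message is accepted except with probability $e^{-2K}$. This proves the first claim of (iii).

Under the reference model, steps are open independently with probability $\varphi$. If $\varphi=1$, every generation is regular. Otherwise a generation is irregular with probability at most $e^{-2(\varphi-\varphi_0)^2h}+\Lambda e^{-2(\varphi-\varphi_0)^2\ell}$, which is $e^{-\Omega(K)}$ for large $\Gamma$.

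\step{Step 7: cost.}
The length is $n=h+\Lambda\ell=O(\Lambda K)$. The encoder makes $O(K\ln K)$ calls per listed seed and reads one tag. The decoder spends $2^{2u}\mathrm{poly}(K)\le e^{\gamma K/4}\mathrm{poly}(K)$ time per seed of $\Sigma_D$. Apart from the tags, the inputs of its calls depend only on $\Sigma_D$. Lemma~\ref{lem:seeds}(a) now gives (iv).
\end{proof}

\section{Proof of Corollary~\ref{cor:long}}
\label{app:long}

\begin{proof}
The observer of Theorem~\ref{thm:main}(i) can draw the nonces and simulate the continuations itself. So all prefixes may be replaced by unwatermarked samples at cost $\varepsilon$. The nonces are distinct except with probability at most $\varepsilon$. As long as they are distinct, every step of a continuation applies Gumbel-max sampling to uniforms read at new inputs, and so has the model's law \cite{certmark}. This gives the distance $2\varepsilon$.

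For a given generation, the prefix decodes to a wrong nonce with probability at most $\delta$, by Theorem~\ref{thm:main}(ii). If it yields no nonce, the decoder abstains. With the true nonce, the continuation is encoded and decoded exactly as in single-generation CertMark, whose certified-decoding theorem bounds the probability of a wrong chunk by $\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:converse}}
\label{app:converse}

By Proposition~\ref{prop:c}, the function $c$ has a supporting line at $a>0$. So there are $\mu\ge0$ and $\theta=c(a)+\mu a$ with $c(a')\ge\theta-\mu a'$ for all $a'\ge0$. In particular $0\le\theta\le c(0)<1$. By \eqref{eq:c}, every law satisfies $\theta B\le G+\mu E$. Without a label, this reads
\begin{equation}
D(Z)\le D(S)+(1-\theta)D(Y|S)+(1+\mu)D(Z|S,Y).
\label{eq:line}
\end{equation}
We extend \eqref{eq:line} to whole texts, deduce a bound on weighted families of key inputs, and then construct such a family in each of the two cases. From here on $S,Y,Z$ are vectors of length $n$, and divergences are taken from $P^n$.

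\begin{lemma}[Tensorisation]
\label{lem:tensor}
Inequality \eqref{eq:line} holds for every law of $(S,Y,Z)$ that is absolutely continuous with respect to $P^n$.
\end{lemma}

\begin{proof}
We adapt the telescoping argument for less noisy channels \cite{ck}. Let $Z'_t$ be the pair $(S_t,Y_t)$ with $Y_t$ erased with probability $\theta$, independently of everything else, under both laws. For one letter, $D(Z')=D(S)+(1-\theta)D(Y|S)$. Put $U_t=(Z_{<t},Z'_{>t})$. The chain rule, \eqref{eq:line} applied given $U_t$, and convexity of divergence give
\begin{align*}
D(Z_{\le t},Z'_{>t})-D(Z_{<t},Z'_{\ge t})
&=D(Z_t|U_t)-D(Z'_t|U_t)\\
&\le(1+\mu)D(Z_t|S_t,Y_t,U_t)\le(1+\mu)D(Z_t|S,Y,Z_{<t}).
\end{align*}
Summing over $t$ yields $D(Z)\le D(Z')+(1+\mu)D(Z|S,Y)$. Let $\mathcal J$ be the set of unerased positions. By convexity again,
\[
D(Z')=D(S)+\Ex_{\mathcal J}D(Y_{\mathcal J}|S)\le D(S)+\Ex_{\mathcal J}\sum_{t\in\mathcal J}D(Y_t|S,Y_{<t})=D(S)+(1-\theta)D(Y|S).\qedhere
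\]
\end{proof}

\begin{lemma}[Weights]
\label{lem:weights}
Let $(S,Y,Z)\sim P^n$. Let $\cX$ be finite, and let $\cQ(z)\subseteq\cX$ have at most $q_D$ elements for each $z$. Suppose nonnegative weights $w_{s,y}(x)$, extended additively to sets, satisfy
\[
\Ex\bigl[w_{s,Y}(x)\,\big|\,S=s\bigr]\le\tau\ \text{ for all }s,x,\qquad
\Ex\,w_{S,Y}(\cX)\le W,\qquad
\Ex\min\{1,w_{S,Y}(\cQ(Z))\}\ge v>0 .
\]
Then $q_D\ge v^{1+\mu}\,W^{-\mu}\,\tau^{-\theta}$.
\end{lemma}

\begin{proof}
Truncating each weight at $1$ preserves the hypotheses, so assume $w_{s,y}(x)\le1$. Write $P$ for $P^n$. Let $R$ be the law of $(S,Y,Z,X)$ proportional to
\[
\frac{P(s,y,z)\,w_{s,y}(x)\,\mathbf 1\{x\in\cQ(z)\}}{\max\{1,w_{s,y}(\cQ(z))\}} .
\]
The normalising constant is at least $v$. Abbreviate $w=w_{S,Y}(X)$, and set $\Psi=\Ex_R\ln(1/w)\ge0$. Then
\[
\Phi:=\Ex_R\ln\frac{R(S,Y,Z,X)}{P(S,Y,Z)}\le\ln\frac1v-\Psi .
\]
Compute $G,E,B$ under $R$, with $X$ as the label. Jensen's inequality gives
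\begin{align*}
G&=\Phi+\Ex_R\ln\frac{P(Z)}{R(Z,X)}\le\Phi+\ln q_D,\\
E&=\Phi+\Psi+\Ex_R\ln\frac{P(S,Y)\,w}{R(S,Y,X)}\le\Phi+\Psi+\ln W,\\
B&=-\Psi-\Ex_R\ln\frac{P(Y|S)\,w}{R(Y|S,X)}\ge-\Psi-\ln\tau .
\end{align*}
Lemma~\ref{lem:tensor}, applied given each value of $X$, shows that $\theta B\le G+\mu E$. Hence
\[
\theta\ln\frac1\tau\le\ln\frac{q_D}v+\mu\ln\frac Wv-(1-\theta)\Psi,
\]
and the last term can be dropped.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Count any private coins of the decoder among the public ones. The three errors in the hypotheses are averages over the coins. Fix a value of the coins for which their sum is at most $1-\Delta$, and keep the names $\varepsilon,\beta,\delta$ for the conditional errors.

Using fresh randomness, couple the texts $Y^1,\dots,Y^N$ with texts $\tilde Y^1,\dots,\tilde Y^N$ that are independent samples of the model given $S$, so that the two tuples differ with probability at most $\varepsilon$. Let $I$ be an independent uniform index in $[N]$. One value of $F$ has entropy $64\ln2<45$. We write $\mathrm I(\cdot\,;\cdot)$ for mutual information.

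\step{Part (i), Step 1: information carried by a set of inputs.}
Let $\cQ(z)$ be the set of inputs read on the text $z$, and let $\cX=\bigcup_z\cQ(z)$. Put $Y=\tilde Y^I$ and let $Z$ be its edited copy. Then $(S,Y,Z)\sim P^n$, and $Z$ decodes to $m$ with probability at least $1-\beta-\varepsilon$.

For $H\subseteq\cX$, let $d_{s,y}(H)$ be the divergence from uniform of the restriction $F_H$, given $S=s$ and $Y=y$. Given $S=s$, the key is uniform and the $\tilde Y^i$ are independent. Therefore
\begin{equation}
\Ex\bigl[d_{s,Y}(H)\,\big|\,s\bigr]=\mathrm I(F_H;Y\,|\,s)\le\frac1N\sum_i\mathrm I(F_H;\tilde Y^i\,|\,s)\le\frac{\mathrm I(F_H;\tilde Y^{1},\dots,\tilde Y^N\,|\,s)}N\le\frac{45|H|}N .
\label{eq:budget}
\end{equation}
Also $\Ex\,d_{S,Y}(\cX)\le n\ln|V|$, since mutual information is at most the entropy of $Y$.

\step{Part (i), Step 2: dividing the information among the inputs.}
We use the greedy vectors of Edmonds \cite{edmonds}. For a total order $\prec$ on $\cX$, put
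\[
w^\prec_{s,y}(x)=d_{s,y}(\{x'\preceq x\})-d_{s,y}(\{x'\prec x\}).
\]
This is the entropy deficit of $F(x)$ given the earlier values. It is nonnegative, and it can only decrease when fewer earlier values are given. So $w^\prec_{s,y}(H)\ge d_{s,y}(H)$ for all $H$, with equality for $H=\cX$.

Fix $s$ and a probability vector $\nu$ on $\cX$. Order $\cX$ as $x_1,x_2,\dots$ so that $\nu_1\ge\nu_2\ge\cdots$, and set $\nu_{|\cX|+1}=0$. Summation by parts and \eqref{eq:budget} give
\[
\sum_j\nu_j\,\Ex\bigl[w^\prec_{s,Y}(x_j)\,\big|\,s\bigr]\le\sum_j(\nu_j-\nu_{j+1})\frac{45j}N=\frac{45}N .
\]
By the minimax theorem, some distribution over orders, depending only on $s$, gives averaged weights $w_{s,y}$ with $\Ex[w_{s,Y}(x)\,|\,s]\le45/N$ for every $x$. These weights still dominate $d_{s,y}$ and have the same total.

\step{Part (i), Step 3: the decoder must collect weight.}
Let $\delta(z)$ be the probability that $z$ decodes to $m$ under a uniform key, so that $\Ex\,\delta(Z)\le\delta$. The edits are independent of $F$ given $(S,Y)$. By Pinsker's inequality, the probability of decoding to $m$ given $(s,y,z)$ is at most
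\[
\delta(z)+\sqrt{\min\{1,w_{s,y}(\cQ(z))\}} .
\]
Averaging and applying Jensen's inequality gives $\Ex\min\{1,w_{S,Y}(\cQ(Z))\}\ge\Delta^2$. Lemma~\ref{lem:weights} applies with $\tau=45/N$, $W=N^a\ln|V|$ and $v=\Delta^2$. It gives $q_D\ge N^{\theta-\mu a}/C=N^{c(a)}/C$.

\step{Part (ii), Step 1: a nearly independent key.}
Let $q=N^a$ and $N_0=\lfloor\Delta^2N/(360q)\rfloor$. A decoder making no calls would force $\Delta\le0$, so $q_D\ge1$. If $N_0=0$, then $N^{c(a)-a}\le360/\Delta^2$ and the claim follows. Assume $N_0\ge1$.

Sample $N_0$ indices from $[N]$ independently and uniformly. Let $\mathcal T$ be the set of inputs called by those generations. Let $F'$ equal $F$ on $\mathcal T$ and take fresh uniform values elsewhere. Given $S$, $\omega$ and the sampled indices, $F'$ is a uniformly random function. Given also the at most $qN_0$ answers on $\mathcal T$, it is independent of $F$, and hence of all the texts. Thus $F'$ is independent of $S$, and
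\[
\sum_i\mathrm I(F';\tilde Y^i\,|\,S)\le\mathrm I(F';\tilde Y^1,\dots,\tilde Y^N\,|\,S)\le45qN_0\le\Delta^2N/8 .
\]
By Pinsker's inequality, $(F',S,\tilde Y^I)$ is within total variation $\Delta/4$ of the law under which $F'$ is independent of $(S,\tilde Y^I)$. With fresh randomness we can therefore construct $Y$ such that $(S,Y)\sim P^n$ is independent of $F'$, and $Y=Y^I$ except with probability $\varepsilon+\Delta/4$. Apply the same independent edits to $Y$ and $Y^I$, obtaining $Z$ and $Z^I$.

\step{Part (ii), Step 2: the decoder must meet the encoder.}
Let $\mathcal L$ be the set of inputs outside $\mathcal T$ called by generation $I$. Let $F''$ equal $F$ on $\mathcal L$ and $F'$ elsewhere. Condition on $S$, $\omega$, all the indices and the answers on $\mathcal T\cup\mathcal L$. This determines $Y^I$. The functions $F$ and $F''$ agree on $\mathcal T\cup\mathcal L$, and each is uniform outside it. So $(F'',Z^I)$ has the law of $(F,Z^I)$.

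It follows that $Z^I$ decodes to $m$ under $F''$ with probability at least $1-\beta$. On the other hand, $Z$ decodes to $m$ under $F'$ with probability at most $\delta$. With probability at least $3\Delta/4$, therefore, $Z=Z^I$ and the two runs differ. In that case the run on $Z$ under $F'$ calls an input in $\mathcal L$.

\step{Part (ii), Step 3: the common input is rare.}
Put $\tau=\ln(4q/\Delta)/N_0$. Say that an input is \emph{popular} if more than $\tau N$ generations call it. This property is determined by $(S,\omega,F)$. Given $(S,\omega,F,I)$, each popular input lies outside $\mathcal T$ with probability at most $e^{-\tau N_0}$. So $\mathcal L$ contains a popular input with probability at most $qe^{-\tau N_0}=\Delta/4$.

Consequently there is a value $f$ of $F'$ with the following property. Given $F'=f$, with probability at least $\Delta/2$ the run on $Z$ under $f$ shares an unpopular input with generation $I$. Let $\cQ(z)$ be the set of inputs called on $z$ under $f$, and let $\cX=\bigcup_z\cQ(z)$. Define
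\[
w_{s,y}(x)=\Pr[\text{$x$ is unpopular and generation $I$ calls it}\mid F'=f,\ S=s,\ Y=y].
\]
Given $F'=f$, we still have $(S,Y,Z)\sim P^n$. The first hypothesis of Lemma~\ref{lem:weights} holds because $I$ is uniform and independent of $(S,\omega,F,F')$. The second holds with $W=q$. The third holds with $v=\Delta/2$, by a union bound and the independence of the edits. Finally, $1/\tau\ge N/(C'q\ln N)$ for a constant $C'\ge2$, and $\theta\le1$. The lemma gives
\[
q_D\ge\frac{N^{\theta}}{C\,q^{\mu+1}\ln N}=\frac{N^{c(a)-a}}{C\ln N}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:c}}
\label{app:c}

\begin{proof}
\step{Convexity.}
Mixing two laws, and recording the choice in the label, mixes $B$, $E$ and $G$ linearly. The set of pairs $(E/B,G/B)$ is therefore convex. It contains a point with $E=0$, because $p^*$ is not a point mass. Hence $c$ is finite, convex and nonincreasing, and so continuous on $(0,\infty)$. A linear inequality among $A,B,E,G$ needs checking only for laws without a label, and we omit the label below.

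\step{The value at zero.}
Let $\tilde Q$ be the law of the edited token when $Y\sim Q_Y$, and let $\tilde D$ be its divergence from uniform. Convexity and data processing give $\tilde D\le r(A+B)$. When $E=0$ we have $D(Z)=\tilde D$, so $G\ge\rho B$. Thus $c(0)\ge\rho$.

\step{Continuity at zero.}
Apply the definition of $c(0)$ to $Q_{SY}$ followed by the true edits. This gives $\tilde D\le A+(1-c(0))B$. Mixing the two bounds on $\tilde D$, for $y\in(0,1)$,
\[
\tilde D\le(1-y\rho)A+(1-c(0)+y)B .
\]
Data processing gives $\mathrm{KL}(Q_Z\|\tilde Q)\le E$. Both $\tilde Q$ and $P_Z$ are at least $\rho/|V|$ everywhere. Two uses of Pinsker's inequality then yield
\[
D(Z)=\mathrm{KL}(Q_Z\|\tilde Q)+\tilde D+\sum_z(Q_Z-\tilde Q)(z)\ln\frac{\tilde Q(z)}{P_Z(z)}
\le E+\tilde D+\frac{|V|}\rho\sqrt{E\tilde D} .
\]
The last term is at most $y\rho\tilde D+\mu_yE$, with $\mu_y=|V|^2/(4y\rho^3)$. Therefore
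\[
D(Z)\le A+(1-c(0)+3y)B+(1+\mu_y)E .
\]
Equivalently, $G\ge(c(0)-3y)B-\mu_yE$, so $c(a)\ge c(0)-3y-\mu_ya$. Let $a\to0$ and then $y\to0$.

\step{The upper bound.}
Take $f\colon V\to\mathbb R$ with mean $0$ and variance $1$ under the uniform law, and put $\bar f=\sum_vS(v)f(v)$. The mean of $f(v)f(v')$ over distinct pairs is $-1/(|V|-1)$, so symmetry gives $\Ex_P\bar f^2=\kappa$. For small $t$, consider $Q=(1+t\psi)P$ with
\[
\psi=x_1\bar f+\bigl(f(Y)-\bar f\bigr)+x_2\bigl(f(Z)-rf(Y)\bigr).
\]
The three terms are martingale differences along $S,Y,Z$. After division by $t^2/2$, as $t\to0$,
\[
A\to\kappa x_1^2,\qquad B\to1-\kappa,\qquad E\to(1-r^2)x_2^2 .
\]
In the same scaling $D(Z)\to\Ex_P\bigl(\Ex_P[\psi|Z]\bigr)^2$. By Cauchy--Schwarz, this limit is at least
\[
\bigl(\Ex_P\,\psi f(Z)\bigr)^2=(r\kappa x_1+x_0)^2,\qquad x_0=r(1-\kappa)+(1-r^2)x_2 .
\]
Choose $x_2=\sqrt{a(1-\kappa)/(1-r^2)}$ and $x_1=rx_0/(1-\kappa r^2)$. Then $E/B\to a$, and $E=0$ exactly if $a=0$. The limit of $G/B$ is at most
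\[
1+a-\frac{x_0^2}{(1-\kappa)(1-\kappa r^2)}=1+a-\bigl(\sqrt{1-c_*}+\sqrt{ac_*}\bigr)^2=\bigl(\sqrt{c_*}-\sqrt{a(1-c_*)}\bigr)^2 .
\]
Continuity and monotonicity of $c$ give \eqref{eq:curve}.

\step{Fair bits.}
Here $S$ is constant and $\kappa=0$. Write $\mathsf Tf(y)=\Ex_P[f(Z)|Y=y]$. The Bonami--Beckner inequality \cite{odonnell} states that $\|\mathsf Tf\|_{1+\mu/r^2}\le\|f\|_{1+\mu}$ for $\mu\ge0$. Take $f=(Q_Z/P_Z)^{1/(1+\mu)}$, for which $\|f\|_{1+\mu}=1$. The variational formula for divergence, used twice, gives
\[
\frac{D(Z)}{1+\mu}=\Ex_Q\ln f(Z)\le E+\Ex_Q\ln\mathsf Tf(Y)\le E+\frac B{1+\mu/r^2}.
\]
Since $G=B+E-D(Z)$, it follows that
\[
c(a)\ge\frac{\mu(1-r^2)}{\mu+r^2}-\mu a .
\]
For $0<a\le(1-r^2)/r^2$, choose $\mu=r\sqrt{(1-r^2)/a}-r^2$. The right side becomes $(\sqrt{1-r^2}-r\sqrt a)^2$, which matches \eqref{eq:curve}. The case $a=0$ follows by continuity, and for larger $a$ both sides of \eqref{eq:curve} vanish.
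\end{proof}

\end{document}
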